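# Available Bandwidth Is the Resolution Threshold of Unicast Loss Tomography at Large Markov Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unicast tomography infers link loss rates from the correlated fates of closely spaced packets. Nowak and Coates bounded the ambiguity that imperfect correlation leaves in packet-pair measurements. This paper determines how much of it any probing scheme can remove. We use a slotted model in which links are independent and preserve packet spacing, only losses are observed, and the estimator is not told the queue model.

For trees of Markov-modulated drop-tail queues with bounded, fully supported increments, large buffers and comparable loss rates, there is a sharp threshold. The ambiguity is negligible relative to the loss rates if and only if the peak probing rate reaches the available bandwidth of every edge not ending at a receiver, and of at least one edge leaving each branching point. Otherwise we construct a second network in which a loss rate differs by a constant fraction, yet every adaptive experiment has exactly the same outcome distribution. Packet pairs leave a constant fraction unresolved on both sides of the threshold.

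For an M/M/1/K link with load $\rho<1$, we find how much loss can be moved undetectably to the adjacent edges. The answer is always within a factor of two, and is exact when $\rho\le 1/2$ or $K\ge4/(1-\rho)^2$. As $K$ grows, the movable fraction tends to the no-wait probability of a D/G/1 queue.

## I. INTRODUCTION

### A. Background and Motivation

A sender can locate packet losses inside a network by addressing nearby packets to different receivers. If the packets always shared their fate on common links, this would identify every link loss rate. They do not. Nowak and Coates [1] showed that pair measurements then confine a success probability $p$ to an interval $[\gamma p,p/\gamma]$, where $\gamma$ is an observable conditional success probability. They used an M/M/1/K queue to argue that $\gamma$ is close to one.

When losses are rare, however, $p$ is also close to one. What matters is the size of the ambiguity relative to the loss rate. We ask how small this ratio can be made by longer trains, irregular spacing, adaptive probing, or use of the complete loss pattern.

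The answer depends on available bandwidth. Above that rate, a train prevents a full queue from draining, so a loss is almost always followed by another. Below it, the queue can drain and losses may be isolated. We prove that a constant fraction of the loss then behaves *exactly* like independent random dropping, however long the queue is probed. Independent dropping can be moved across a branching point without changing any observation.

### B. Related Work

Multicast loss tomography is due to Cáceres *et al.* [2], and packet-pair methods were developed in [1, 3, 4]. The closest work is that of Duffield *et al.* [5]. They introduced longer trains, called stripes, and confirmed in an M/M/1/K model that these improve correlation. Conditioning on the receipt of the rest of a train is their idea. Non-identifiability under imperfect correlation, and the rescaling behind Theorem 1, also belong to this line of work [1, 5].

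Rescaling alone gives no lower bound, since it may assign negative probability to some long loss pattern. Our main task is to decide when all patterns remain nonnegative, uniformly in the train length and the buffer size. To our knowledge, the resulting threshold and exact constants are new.

Probing above the available bandwidth is familiar from delay-based bandwidth measurement [6]. Inverse thinning of renewal processes was studied by Yannaros [7]. Our proofs adapt the path exchange of Karlin and McGregor [8], and use total positivity [9] and Siegmund duality [10].

### C. Organization

Section II gives the model, and Section III describes the networks that probing cannot distinguish. Section IV proves the threshold. Section V treats the M/M/1/K queue, with one estimate deferred to the Appendix. Section VI concludes.

## II. PROBLEM STATEMENT AND MODELS

### A. Problem Setup

The network is a tree rooted at the sender, which has one child. The leaves are receivers, and there are at least two. Every other vertex is a *branching vertex* with at least two children. Edge $i$ joins vertex $i$ to its parent $i^-$.

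Time is slotted, and at most one probe is sent per slot. Thus the peak probing rate is one. A *train* is a finite set $A\subset\mathbb Z$ of sending times, and each packet may be addressed to any receiver.

### B. Loss Models

A *link law* gives the probability $W(A,B)$ that exactly the packets in $B\subseteq A$ survive when $A$ is offered. It must be shift invariant. It must also be causal: the law of the fates up to time $t$ depends only on the packets offered up to time $t$. Links act independently and ignore addresses. The success probability is $p=W(\{0\},\{0\})$, and the loss rate is $\ell=1-p$.

In Section IV the true links are *Markov queues*. The state $X_t=(Q_t,J_t)$ consists of a level in $\{0,\dots,K\}$ and a phase in a fixed finite set. A probe at time $t$ is lost if $Q_t=K$, and otherwise raises the level by one. Write $X_t^+$ for the state after the probe, if there is one. Then $X_{t+1}$ has law $P(X_t^+,\cdot)$. Before probing starts, the queue has its stationary law $q$.

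We make the following assumptions, with $r\ge2$, $\epsilon>0$ and the matrices $\Gamma_k$ independent of $K$.

**A1.** $P(z,z')\ge\epsilon$ if the levels of $z,z'$ differ by at most $r$, and $P(z,z')=0$ otherwise.

**A2.** For $r\le j\le K-r$, we have $P((j,\alpha),(j+k,\beta))=\Gamma_k(\alpha,\beta)$. These matrices define the *free walk*, whose levels range over $\mathbb Z$. A step from level $j>K-r$ can be coupled with a free step so that the phase is the same and the level is no higher.

**A3.** The free walk has stationary drift $-\nu<0$.

The number $\nu$, capacity minus cross traffic per slot, is the *available bandwidth*. An edge is *saturable* if $\nu\le1$.

### C. Measurement Framework

Let $1\le m\le\infty$. Two networks on the tree are *$m$-equivalent* if the set of received packets has the same law in both, for every addressed train of at most $m+1$ packets. For finite $m$, link laws need only be specified on such trains. The *ambiguity* of a network is

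$$\Delta_m=\sup\ \max_i|\ell_i'-\ell_i|,$$

where the supremum is over all $m$-equivalent networks. Thus $\Delta_1$ is what remains after unlimited independent pair measurements.

By causality, $\infty$-equivalent networks give the same conditional law to each packet's fate given the earlier fates. They therefore agree under every adaptive experiment. In at least one of them, any estimator errs by at least half the difference in loss rates with probability at least $1/2$.

### D. Scope of the Modeling Assumptions

Assumptions A1–A3 allow batch arrivals and services driven by a Markov environment. As in the queue analysis of [1], we take the probe spacing at each link as given. We neglect delay variation caused by upstream links, and delays are not observed. The competing networks may have arbitrary link laws, so the estimator has no parametric queue model. The same is true of the estimators in [1, 5].

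## III. CHARACTERIZING EQUIVALENT NETWORKS

Compose kernels by $(VW)(A,C)=\sum_BV(A,B)W(B,C)$. For $c>0$, put

$$T_c(A,B)=c^{|B|}(1-c)^{|A\setminus B|}.$$

For $c\le1$ this is independent dropping. For $c>1$ it is a signed kernel, and always $T_cT_{c'}=T_{cc'}$. Composition preserves unit row sums, shift invariance and causality. Hence $T_aWT_b$ is a link law exactly when it is nonnegative.

Assume $W_i(A,A)>0$ for all $i$ and $A$, as holds for all our queues. Consider the relation

$$W_i'=T_{1/c_{i^-}}\,W_i\,T_{c_i},\qquad c_v>0,\quad c_v=1\text{ at the sender and receivers.}\tag{1}$$

Let $F_v$ be the kernel from vertex $v$ to the receivers below it. It is the identity at a receiver, and otherwise is the tensor product of $W_iF_i$ over the children $i$ of $v$. Since $T_c$ is a tensor product over packets, (1) gives $F_v'=T_{1/c_v}F_v$ by upward induction. At the sender, this is equivalence.

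Conversely, suppose $F_v'=T_{1/c_v}F_v$, and let $i$ be a child of $v$. Addressing every packet below $i$ gives $W_i'F_i'=T_{1/c_v}W_iF_i$. On the subsets of a fixed train, all these matrices are triangular with nonzero diagonals. Therefore

$$Y:=(W_i')^{-1}T_{1/c_v}W_i=F_i'F_i^{-1}.$$

If $i$ is a receiver, then $Y=T_1$. Otherwise, split the train arbitrarily in two and address the parts below different children of $i$. The last expression then factors over the parts, while the middle one does not depend on addresses. So $Y$ is a tensor product over single packets. It is shift invariant, with unit row sums and positive diagonal, and hence equals $T_{1/c_i}$ for some $c_i>0$. Downward induction proves the following.

**Theorem 1.** *If all $W_i(A,A)>0$, then a second network is $m$-equivalent to the first if and only if (1) holds on trains of at most $m+1$ packets.*

Define the *removable losses* of a link by

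$$\sigma_m^{\rm in}=\max\{x\in[0,1):T_{1/(1-x)}W\ge0\},\qquad \sigma_m^{\rm out}=\max\{x\ge0:WT_{1+x}\ge0\},$$

with nonnegativity required on trains of at most $m+1$ packets. Changing $c_v$ at a single branching vertex gives

$$\Delta_m\ \ge\ p_v\max\Big\{\sigma_m^{\rm out}(W_v),\ \min_{i:\,i^-=v}\sigma_m^{\rm in}(W_i)\Big\}.\tag{2}$$

For bounds in the other direction, let $A_m=\{0,\dots,m\}$ and $A_m'=\{1,\dots,m\}$. Expanding the condition $(T_aWT_b)(A_m,A_m')\ge0$ gives

$$(1-1/a)\,W(A_m',A_m')+(b-1)\,W(A_m,A_m)\le W(A_m,A_m').\tag{3}$$

## IV. THE THRESHOLD FOR MARKOV QUEUES

Throughout this section $K$ is large. The positive constants $c,C$ do not depend on $K$ or on the train.

### A. Constructing the Competing Link Law

Let $S$ be the matrix that raises a non-full state by one level and has zero rows at full states. Let $L$ be the diagonal projection onto full states, and let $e_z$ denote a unit row vector.

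A *word* is a product of $P$'s and $S$'s that begins and ends with $P$ and has no adjacent $S$'s. It describes an interval in which all probes are accepted. Since $qP=q$ and $P\mathbf1=\mathbf1$, a pattern with $n$ losses has probability $qw_0Lw_1\cdots Lw_n\mathbf1$ for suitable words $w_j$.

Up to a positive factor, its weight under $T_{1/(1-x)}W$ or $WT_{1+x}$ is

$$qw_0Nw_1\cdots Nw_n\mathbf1,\qquad N=L-xS^s,\tag{4}$$

with $s=0$ or $s=1$, respectively.

Suppose that

$$uLv\ge\eta\,(u\mathbf1)\max_z v(z)\tag{5}$$

whenever $u$ is $qw$ or $e_zw$, and $v$ is $w'\mathbf1$ or $w'e_{z'}^{\mathsf T}$. Here $z,z'$ are full states, and $w,w'$ are words with at most $m$ factors $S$. In particular, $uLv\ge\eta\,uS^sv$. We show that (4) is nonnegative for $0\le x\le\eta/4$.

Put $L_k=L$ for $k\le n$ and $L_{n+1}=\mathbf1$. Define

$$f_0=q,\qquad f_k=qw_0Nw_1\cdots Nw_{k-1}L_k,\qquad w_{jk}=w_jS^sw_{j+1}\cdots S^sw_{k-1}.$$

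Expanding according to the last $N$ that contributes its term $L$ gives

$$f_k=\sum_{j=0}^{k-1}(-1)^{k-1-j}U_{jk},\qquad U_{jk}=x^{k-1-j}f_jw_{jk}L_k .$$

We claim that $f_k\ge\frac12f_{k-1}w_{k-1}L_k\ge0$ entrywise. This is clear for $k=1$. Assume it below $k$, and let $1\le j<k$. The row $f_{j-1}$ is either $q$ or a nonnegative vector supported on full states. Hence (5) gives

$$U_{jk}\ge\tfrac12x^{k-1-j}f_{j-1}w_{j-1}Lw_{jk}L_k\ge\tfrac\eta2x^{k-1-j}f_{j-1}w_{j-1,k}L_k\ge2U_{j-1,k}.$$

The alternating sum is therefore at least half its last term, which proves the claim. Since $f_{n+1}$ is (4),

$$\sigma_m^{\rm in},\ \sigma_m^{\rm out}\ge\eta/4.\tag{6}$$

### B. Exchanging Paths

We define two probabilities, each as an infimum over trains of at most $m+1$ packets.

- The *escape probability* $\xi$: starting from the worst full state at time $0$, the queue empties before losing a probe at a positive time.
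- The *climb probability* $\zeta$: starting in stationarity, the queue is full at time $0$, and no earlier probe has been lost since it was last empty.

We prove (5) with $\eta=\epsilon^4\xi\zeta$.

Run independent copies $X,X'$ with the same probe times. Call the step from $t$ to $t+1$ *open* if the transitions $X_t\to X_{t+1}'$ and $X_t'\to X_{t+1}$ are both possible. Probes preserve the order of levels. So, by A1, any step at which the two levels weakly reverse their order is open.

Exchanging the continuations of the paths at an open step leaves the set of open steps unchanged. Exchange at the first open step is therefore injective, as is exchange at the last one before time $0$. Only two transition probabilities change, so the exchange multiplies probability by at least $\epsilon^2$.

First, $v(z)$ is the probability, starting from $z$, of accepting all probes of $w'$ and, in the second case, ending at $z'$. Start $X$ at any $z$ and $X'$ at a full state $\hat z$, and continue both without probes after $w'$ ends. With probability at least $v(z)\xi$, the copy $X$ realizes this event and $X'$ escapes.

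An open step occurs by the time $X'$ empties. In the second case one also occurs by the end of $w'$, because $X$ is then full. After exchange at the first open step, the path from $\hat z$ realizes the event. Thus

$$v(\hat z)\ge\epsilon^2\xi\,v(z).$$

Next, place $w$ on $[-T,0]$. Let $X$ start as $u$ prescribes, with a stationary past if $u=qw$, and give $X'$ a stationary past. With probability at least $(u\mathbf1)\zeta$, the copy $X$ accepts all probes and $X'$ climbs.

We have $Q_0'\ge Q_0$. The reverse inequality holds when $X'$ was last empty, or at time $-T$ if $X$ starts full and this time is later. There is an open step in between. After exchange at the last open step, the path that began as $X$ loses nothing and is full at time $0$. Thus

$$uL\mathbf1\ge\epsilon^2\zeta\,u\mathbf1 .$$

The last two displays imply (5).

### C. Escape and Climb Probabilities

Suppose that $\nu>1$, or that $m$ is finite. We show that $\xi\ge c$ and $\zeta\ge c\ell$. In the second case the constants may depend on $m$.

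Let $e^{\chi(\theta)}$ be the Perron root of $\sum_ke^{\theta k}\Gamma_k$, with positive right eigenvector $g^\theta$. The function $\chi$ is smooth and convex, with $\chi(0)=0$ and $\chi'(0)=-\nu$ [11, Ch. XI]. By A1 it tends to infinity, so it has a root $\theta_0>0$ with $\chi'(\theta_0)>0$. Put $V_\theta(j,\alpha)=e^{\theta j}g^\theta_\alpha$. For $\theta>0$, A2 gives $PV_\theta\le e^{\chi(\theta)}V_\theta$ at levels at least $r$.

If $\nu>1$, choose $\theta>0$ with $\chi(\theta)+\theta<0$. At these levels $V_\theta(X_t^+)$ then contracts in conditional mean, whatever the train. If $m$ is finite, choose $\theta\in(0,\theta_0)$. The same holds apart from a total factor of at most $e^{\theta(m+1)}$ due to the probes.

*Escape.* From a full state, with probability at least $\epsilon^D$, the first $D$ steps each lower the level by $r$. The level is then at most $K-D$. By optional stopping, the chance of returning to $K$ before falling below $r$ is at most $Ce^{-\theta D}$. This is at most $1/2$ for a suitable constant $D$. One more step can empty the queue, so $\xi\ge c$.

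*Emptiness.* The contraction also gives $\mathrm E V_\theta(X_t^+)\le C$ at all times, including in stationarity. The level is thus tight, uniformly in $K$. A bounded number of downward steps then gives

$$\Pr(Q_t=0)\ge c\quad\text{for all }t.\tag{7}$$

*The loss rate.* Without probes, $V_{\theta_0}$ is a supermartingale at levels at least $r$. An excursion from the levels below $r$ therefore reaches $K$ with probability at most $Ce^{-\theta_0K}$. By the escape argument, it then makes a bounded expected number of visits to $K$. The cycle formula for $q$ gives $\ell\le Ce^{-\theta_0K}$.

*Climb.* Let $\pi$ be the left Perron vector at $\theta_0$. Define a reversed walk that steps from $(j+k,\beta)$ to $(j,\alpha)$ with probability

$$\pi_\alpha e^{\theta_0k}\Gamma_k(\alpha,\beta)/\pi_\beta .$$

Its drift is $-\chi'(\theta_0)<0$.

Generate candidate values of $X_{-1}^+,X_{-2}^+,\dots$, starting at level $K-r$. In each slot, subtract one if there is a probe, and then take a reversed step. Stop at the first level at most $2r$, which lies in $[r,2r]$. With probability at least $c$ the path never exceeds $K-r$, since the drift is negative and the probes only lower it.

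Such a path loses no probe and uses only free transitions. If it has reversed probability $\hat p$, its forward probability given its earliest state is at least $c\hat p\,e^{-\theta_0K}$. By (7) and A1, with probability at least $c$ the queue is empty two slots earlier and then reaches that state. A final step to level $K$ has probability at least $\epsilon$. Distinct stopped paths give disjoint events, so $\zeta\ge ce^{-\theta_0K}\ge c\ell$.

Together with (6), this proves

$$\sigma_m^{\rm in},\ \sigma_m^{\rm out}\ge c\ell\qquad\text{if }\nu>1\text{ or }m<\infty.\tag{8}$$

### D. Saturable Edges

Let $\psi_m$ be the largest probability, over full initial states, that probes at times $1,\dots,m$ are all accepted. For $K\ge(m+2)r$ we show, with constants independent of $m$, that

$$\psi_m\le Cm^{-1/2}\ \text{ if }\nu=1,\qquad \psi_m\le Ce^{-cm}\ \text{ if }\nu<1.\tag{9}$$

The bottom of the buffer is out of reach and may be ignored. Whenever $X_t^+$ is above level $K-r$, the next probe is lost with probability at least $\epsilon$. Between visits to this zone, the process is the free walk plus one packet per slot. Let $\tau$ be the time between successive visits.

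Suppose $\nu=1$. Adding a suitable function of the phase to the level gives a martingale. Its increments are bounded, and their conditional variance is bounded below by A1. Stop it when it returns to the zone or has fallen $\sqrt n$ levels. Optional stopping gives probability $O(n^{-1/2})$ to the latter event, and expected duration $O(\sqrt n)$. Hence $\Pr(\tau>n)\le Cn^{-1/2}$.

If $m$ slots pass without loss, then for some $i$ the $i$th excursion begins without prior loss and lasts longer than $m/(2i^2)$. Therefore

$$\psi_m\le\sum_{i\ge1}(1-\epsilon)^{i-1}Ci\,m^{-1/2}.$$

Suppose $\nu<1$. Then $\chi(-\theta)-\theta<0$ for small $\theta>0$, and applying $V_{-\theta}$ shows that $\tau$ has an exponential tail. So $\mathrm E[e^{c\tau};\text{no loss}]\le1-\epsilon/2$ for small $c$. Summing over excursions completes (9).

### E. The Threshold

Fix the tree and the parameters of each queue. Let all buffers grow so that every $\ell_i$ stays within a fixed factor of $\ell_*=\max_i\ell_i$. Consider the condition

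**(S)** Every edge not ending at a receiver is saturable, and every branching vertex has a saturable outgoing edge.

If (S) fails, then (2) and (8) give $\Delta_\infty\ge c\ell_*$. For finite $m$, they give such a bound whether or not (S) holds.

Now assume (S), fix a finite $m$, and take any $m$-equivalent network. End-to-end success probabilities agree, so every $p_i'=1-O(\ell_*)$. The constant $c_v$ in (1) is the product of $p_i'/p_i$ along the path to $v$. Hence $c_v=1+O(\ell_*)$.

By tightness, $W_i(A_m,A_m)$ and $W_i(A_m',A_m')$ tend to one. Also $W_i(A_m,A_m')\le\ell_i\psi_{m,i}$. So (3) gives, uniformly over the competing networks,

$$c_i-c_{i^-}\le\ell_i\psi_{m,i}+o(\ell_*).$$

By (S), each branching vertex $v$ lies on a sender-to-receiver path of saturable edges. Summing above $v$ bounds $c_v-1$, and summing below $v$ bounds $1-c_v$. Finally, $|\ell_i'-\ell_i|=p_i|c_i/c_{i^-}-1|$. With (9), we have our main result.

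**Theorem 2.** *Consider a fixed tree of queues satisfying A1–A3, with buffers tending to infinity and loss rates within a fixed factor of $\ell_*$.*

*(a) If (S) fails, then $\liminf\Delta_\infty/\ell_*>0$.*

*(b) If (S) holds, then $\limsup\Delta_m/\ell_*\le Cm^{-1/2}$ for every finite $m$, and so $\Delta_\infty=o(\ell_*)$. If (S) holds with $\nu<1$ in place of $\nu\le1$, the bound improves to $Ce^{-cm}$.*

*(c) In either case, $\liminf\Delta_m/\ell_*>0$ for every fixed finite $m$, and in particular for packet pairs.*

## V. M/M/1/K QUEUING BEHAVIOR OF LONG TRAINS

We now compute the removable losses of a continuous-time M/M/1/K queue. Its arrival and service rates per slot are $\lambda<\mu$. Put $\rho=\lambda/\mu$, so that $q_j\propto\rho^j$ and $\nu=\mu-\lambda$. Define

$$x_m^{\rm in}=\frac{W(A_m,A_m')}{W(A_m',A_m')},\qquad x_m^{\rm out}=\frac{W(A_m,A_m')}{W(A_m,A_m)}.$$

Then $1/(1+x_m^{\rm out})$ is the probability that the first packet succeeds given that the next $m$ do. For $m=1$ this is the conditional success probability of [1]. By (3), $\sigma_\infty\le\sigma_m\le x_m$ for either superscript. We now study how far these constraints are sufficient.

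### A. A Dual Representation

Use as basis the measures $b_z=q\,1_{\{j\ge z\}}$, $0\le z\le K$, and put $b_{K+1}=0$. By detailed balance, the generator annihilates $b_0$ and sends each other $b_z$ to

$$\lambda b_{z-1}+\mu b_{z+1}-(\lambda+\mu)b_z .$$

Call the resulting matrix $G$, and put $P_t=e^{tG}$. An accepted probe sends $b_z$ to $\rho^{-1}b_{z+1}$, and a lost probe sends it to $b_K$.

Let $\Sigma$ be the shift matrix, with $\Sigma(z,z+1)=1$. Let $H(z)\propto\rho^z-\rho^{K+1}$ be the mass of $b_z$. Then $H$ is log-concave, $P_tH=H$, and $H(z+1)\le\rho H(z)$.

From now on a word is $w=P_{t_0}\Sigma P_{t_1}\cdots\Sigma P_{t_m}$ with all $t_i\ge1$. Up to a positive factor, (4) becomes

$$e_0w_0Nw_1\cdots Nw_nH,\qquad N=\mathbf1e_K-x\rho^{-s}\Sigma^s.\tag{10}$$

With $h_m=(P_1\Sigma)^mH>0$, we have $x_m=\rho^sh_m(K)/h_m(s)$. As before, $s=0$ means "in" and $s=1$ means "out".

Write $f\preceq g$ if $f(z)g(z')\ge f(z')g(z)$ whenever $z<z'$. For $f>0$, this says that $g/f$ is nondecreasing. A nonnegative matrix is TP2 if all its $2\times2$ minors are nonnegative. By the Cauchy–Binet formula, such a matrix preserves $\preceq$ on either side. The matrices $\Sigma$ and $E=I+\delta G$, for small $\delta$, are TP2. Words are limits of their products, so words are TP2.

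Call a vector *single-crossing* if no positive entry precedes a negative one. This holds exactly when it equals $u-v$ for nonnegative $v\preceq u$. Hence TP2 matrices preserve this property too.

Words also preserve two classes of nonnegative columns $R$: the nonincreasing ones and the unimodal ones. This is clear for $\Sigma$. Under $E$, the differences $D(z)=R(z)-R(z+1)$, with $R(K+1)=0$, change by

$$\delta1_{\{z>0\}}[\lambda D(z-1)-\mu D(z)]+\delta1_{\{z<K\}}[\mu D(z+1)-\lambda D(z)].$$

For small $\delta$ this update is TP2, so it keeps $D$ nonnegative or single-crossing, respectively.

### B. The Densest Train Is Extremal

We first show that $h_m\preceq Gh_m$. This is trivial for $m=0$. Assume it for $m$, and put $g=\Sigma h_m$. The ratio $Gg/g$ is zero at $0$. For $1\le z<K$ it equals $(Gh_m/h_m)(z+1)$, which is nonnegative and nondecreasing. Also $Gg(K)\ge0=g(K)$. Hence $g\preceq Gg$. Applying $P_1$, which commutes with $G$, completes the induction.

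It follows that $\frac{d}{dt}\log P_th_m(z)$ is nondecreasing in $z$, so $h_m\preceq P_th_m$. Log-concavity gives $\Sigma H\preceq H$. By induction, every word $w$ with $m$ shifts satisfies

$$h_{m+1}\preceq h_m\preceq wH\preceq H.$$

Thus $x_m$ decreases to a limit $x_\infty$. Put $y=\rho^{-s}x_\infty$. For every word,

$$(wH)(z+1)\le\rho\,(wH)(z),\qquad y\,(wH)(z)\le\rho^{z-s}(wH)(K)\quad(z\ge s).\tag{11}$$

The first inequality holds for all $z<K$.

The row $g=(e_K-ye_s)w$ is single-crossing, and $gH\ge0$ by (11). Write $|g^\pm|$ for the masses of its positive and negative parts. If $k$ is its last negative position, then $|g^-|H(k)\le|g^+|H(k+1)$. Therefore

$$|g^-|\le\rho\,|g^+|.\tag{12}$$

The Appendix proves that

$$|g^-|\le(1-\rho)\,|g^+|\qquad\text{if }K\ge4/(1-\rho)^2.\tag{13}$$

### C. An Invariant Cone

Take $x=\gamma x_\infty$, where $\gamma=1$ if $K\ge4/(1-\rho)^2$ and $\gamma=1/\max(1,2\rho)$ otherwise. Put $M=1/(\gamma\rho)>1$. Let $\mathbf1_j$ be the indicator column of $\{j,\dots,K\}$, and define

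$$\mathcal C=\{d:\ 0\le d\mathbf1_j\le M\,d\mathbf1\ \text{ for }0\le j\le K\}.$$

This cone contains all nonnegative rows. We show that $d\in\mathcal C$ implies $dNw\in\mathcal C$ and $dNwH\ge0$ for every word $w$. Every weight (10) is then nonnegative.

If $d\ne0$, we may assume $d\mathbf1=1$. For a nonnegative unimodal column $R$, summation by parts gives

$$dNR\ge R(K)-\gamma y\Big[R(s)+M\big(\max_{z\ge s}R(z)-R(s)\big)\Big].\tag{14}$$

For $R=wH$ the maximum is at $s$, so (11) gives $dNwH\ge0$.

For $R=w\mathbf1_j$ we have $wH\preceq R$, so $yR(z)\le\rho^{z-s}R(K)$ for $z\ge s$. If the maximum is at $s$, the right side of (14) is nonnegative. Otherwise it is at least $(1-\gamma M\rho)R(K)=0$. This proves the lower constraints of the cone.

Finally, $R=w(M\mathbf1-\mathbf1_j)$ is nonincreasing, so $dNR\ge(e_K-\gamma ye_s)R$. Since $g^-\le ye_sw$, we have $(e_K-\gamma ye_s)w\ge g^+-\gamma g^-$. Hence

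$$dNR\ge(M-1)|g^+|-\gamma M|g^-|=M\big[(1-\gamma\rho)|g^+|-\gamma|g^-|\big].$$

This is nonnegative by (13) for large $K$, and by (12) when $\gamma\rho\le1/2$. The upper constraints follow. Thus $\sigma_\infty\ge\gamma x_\infty$.

### D. The Large-Buffer Limit

Let $\psi(j)$ be the probability that probes at $1,\dots,m$ are all accepted, starting from level $j$. Let $\kappa_m$ be the same probability for an initially full queue whose free space has no upper bound.

Drive these queues by the same arrivals and potential services. The free space of the finite queue started full is the minimum of two processes: the unbounded free space, and that of the finite queue started empty. Indeed, this holds initially and each event preserves it.

Both acceptance events increase with services and decrease with arrivals. Such events of independent Poisson processes are positively correlated, by the Harris inequality [12, Ch. 20]. So $\kappa_m\psi(0)\le\psi(K)\le\kappa_m$. Also $W(A_m,A_m')=\ell\psi(K)$ and $W(A_m,A_m)\le W(A_m',A_m')\le\psi(0)$. Therefore

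$$\kappa_m\ell\le x_m^{\rm in}\le x_m^{\rm out}\le\kappa_m\ell/W(A_m,A_m).$$

For fixed $m$, the last denominator tends to one as $K\to\infty$. Since $x_m$ decreases in $m$, we obtain $x_\infty/\ell\to\kappa:=\lim_m\kappa_m$.

To evaluate $\kappa_m$, let $I_z$ indicate that the unbounded free space is at least $z$. The generator annihilates $I_0$ and sends each other $I_z$ to $\mu(I_{z-1}-I_z)+\lambda(I_{z+1}-I_z)$. Acceptance sends $I_z$ to $I_{z+1}$.

Thus $\kappa_m$ is the probability that a walk is at $0$ at time $m$. The walk starts at $0$, moves down at rate $\mu$ and up at rate $\lambda$ while positive, and is pushed up at times $0,\dots,m-1$. Each push adds an independent M/M/1 busy period $B_i$, of mean $1/\nu$, to the time needed to reach $0$. That time obeys Lindley's recursion $V\mapsto(V+B_i-1)^+$, so

$$\kappa_m=\Pr(B_1+\dots+B_n\le n\text{ for all }n\le m).$$

For a random walk $S_n$, the Sparre Andersen–Spitzer identity states that $\Pr(S_n\le0\ \forall n)=\exp(-\sum_n n^{-1}\Pr(S_n>0))$ [13, Ch. XII]. For nondegenerate integrable steps, this is positive exactly when their mean is negative. We have proved the following.

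**Theorem 3.** *For an M/M/1/K link with $\rho<1$, and for either superscript "in" or "out",*

$$\frac{x_\infty}{\max(1,2\rho)}\le\sigma_\infty\le x_\infty,\qquad x_\infty\ge\kappa\ell .$$

*If $\rho\le1/2$ or $K\ge4/(1-\rho)^2$, then $\sigma_\infty=x_\infty$. For fixed $\lambda,\mu$,*

$$\lim_{K\to\infty}\frac{\sigma_\infty}{\ell}=\kappa=\exp\Big(-\sum_{n\ge1}\frac1n\Pr(B_1+\dots+B_n>n)\Big).$$

*The limit is positive if and only if $\mu-\lambda>1$.*

For example, suppose edge 1 leads to the only branching vertex, and all links are in the exact range of Theorem 3. By Theorem 1, the values of $p_1$ consistent with every possible experiment form precisely the interval

$$\Big[\big(1-\min_{i\ne1}x^{\rm in}_{\infty,i}\big)p_1,\ \ \big(1+x^{\rm out}_{\infty,1}\big)p_1\Big].$$

This is the best possible replacement for the interval of [1] on such networks.

## VI. EXTENSIONS AND CONCLUSIONS

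In the large-buffer regime studied here, packet pairs always leave a constant fraction of the loss unlocated. Longer trains drive this fraction to zero exactly when they can saturate the edges named in (S). When they cannot, no adaptive design or estimator removes it.

The M/M/1/K queue has unbounded increments and so is not covered by A1. Nevertheless, Theorem 3 and the bound $\psi(K)\le\kappa_m$ can replace (8) and (9) in Section IV-E. Condition (S) therefore also decides whether $\Delta_\infty=o(\ell_*)$ for trees of these queues with comparable loss rates.

We have not proved $\sigma_\infty=x_\infty$ when $1/2<\rho<1$ and $K<4/(1-\rho)^2$. There our bounds differ by the factor $2\rho$. Our results also do not cover networks in which upstream queues alter the probe spacing, or estimators that observe delays.

## APPENDIX: PROOF OF (13)

Let $u=e_Kw$, $v=e_sw$ and $g=u-yv$. We may assume that $g$ has a negative entry. Let $k$ be its last negative position, which is less than $K$ because $gH\ge0$.

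Put $n=\lceil\rho/(1-\rho)^2\rceil$. The average of $\rho,\dots,\rho^n$ is at most $1-\rho$. So, by Chebyshev's sum inequality, a nonnegative sequence with $a_1\le\dots\le a_n$ satisfies

$$\sum_{i\ge1}a_i\rho^i\le(1-\rho)\sum_{i\ge1}a_i.\tag{15}$$

Let $E^\circ,\Sigma^\circ,H^\circ$ be obtained by deleting coordinate $0$. Let $w^\circ$ be the word $w$ built from these restricted matrices.

*Case 1: $k\ge\lceil K/2\rceil+n-1$.* Let $\check w$ be $w$ with its factors reversed, and put $h=\check wH$. Since $w\check w$ is a word, (11) gives $gh\ge0$. We claim that $v(z)h(z)$ is nonincreasing for $z\ge K/2$.

Put $f=\check w^\circ H^\circ$, and let a tilde denote the reflection $z\mapsto K+1-z$. Each of $E^\circ,\Sigma^\circ$ is convolution with a log-concave sequence followed by restriction to an interval. So $f$ is log-concave, and it is positive. These matrices are Toeplitz, so reflection transposes them. Hence $\tilde f=\tilde H^\circ w^\circ$ as row vectors.

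Extend the restricted vectors by zero at $0$. Initially $H\preceq H^\circ$ and $e_s\preceq\tilde H^\circ$. These relations survive each factor $E$ or $\Sigma$. They also survive resetting coordinate $0$ of the right-hand vector to zero. Therefore $h\preceq f$ and $v\preceq\tilde f$.

So $v(z)h(z)$ is a nonincreasing multiple of $f(z)\tilde f(z)$. The latter is log-concave and symmetric about $(K+1)/2$, which proves the claim.

On $[\lceil K/2\rceil,k]$, the sequence $g^-(z)h(z)=(y-u(z)/v(z))\,v(z)h(z)$ is therefore nonincreasing. Using (11), (15) and $gh\ge0$ in turn,

$$h(k+1)|g^-|\le\sum_{z\le k}g^-(z)h(z)\rho^{k+1-z}\le(1-\rho)\sum_{z\le k}g^-(z)h(z)\le(1-\rho)h(k+1)|g^+|.$$

*Case 2: $k\le\lceil K/2\rceil+n-2$.* The sequence

$$\phi(z)=\rho^{-z/2}\sin\frac{\pi z}{K+1},\qquad1\le z\le K,$$

is a positive log-concave left eigenvector of $E^\circ$. We claim that $g^+/\phi$ is nondecreasing. Equivalently, $g-a\phi$ is single-crossing on $\{1,\dots,K\}$ for every $a>0$.

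This holds for $e_K-ye_s$. It is preserved by $E$, because row $0$ of $G$ vanishes and $E^\circ$ is TP2. Hence it is preserved by each $P_t$.

Every partial product leading to $g$ is single-crossing and has a negative entry, so its coordinate $0$ is nonpositive. A shift therefore puts no positive mass at position $1$. Since $\phi(z-1)/\phi(z)$ is nondecreasing, shifts preserve the property as well. This proves the claim.

For $z\le k+n-1$, the hypothesis on $K$ gives

$$K+1-z\ \ge\ \frac K2-\frac{2\rho}{(1-\rho)^2}\ \ge\ \frac2{1-\rho}.$$

Since $(\sin t)/t$ decreases on $(0,\pi)$,

$$\frac{\phi(z+1)}{\phi(z)}\ge\rho^{-1/2}\,\frac{K-z}{K+1-z}\ge\frac{1+\rho}{2\sqrt\rho}\ge1 .$$

So $g$ is nondecreasing on $[k+1,k+n]$. Now $gH\ge0$ and (15) give

$$|g^-|\le\sum_{z>k}g(z)\rho^{z-k}\le(1-\rho)|g^+|.$$

This completes the proof of (13).
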